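\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{thmtools,thm-restate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\absn}[1]{\|#1\|_{\mathrm{abs}}}
\DeclareMathOperator{\Qry}{Qry}
\DeclareMathOperator{\Smp}{Smp}
\DeclareMathOperator{\Prd}{Prd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}

\title{Quantum-Inspired Classical Algorithms for Regression of Any Rank:\\
A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

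\begin{document}
\maketitle

\begin{abstract}
We determine which linear estimators have quantum-inspired classical algorithms. Let $M$ be a known matrix with $\|M\|\le 1$, such as the map from responses to principal component regression coefficients, and let $y$ be given by sample and query access. Let $\rho_\epsilon(M)$ be the least spectral norm of the entrywise absolute value of a matrix within spectral distance $\epsilon$ of $M$. For every $M$, the classical cost of sampling from $My$ is $\rho_\epsilon(M)^2$, up to a factor $\poly(1/\epsilon)\log(2+\rho_\epsilon(M))$ and a polynomial change of $\epsilon$. The bounds do not involve the dimensions, and the same quantity governs entry queries and prediction. We give two applications. Principal component regression on nonnegative data of any rank and density has a logarithmic-time classical algorithm, after near-linear preprocessing, when the error and the spectral resolution are constant. At resolution of order $1/\log n$, it needs $n^{1-o(1)}$ classical queries on almost every regular graph of fixed degree, even for uniformly random responses, whereas a quantum computer needs polylogarithmic time.

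\medskip\noindent\textbf{Keywords:} Principal Component Regression $\cdot$ Dequantization $\cdot$ Sampling $\cdot$ Query Complexity
\end{abstract}

\section{Introduction}

Principal component analysis summarizes a data set $X\in\R^{n\times d}$ by the leading terms of its singular value decomposition $X=\sum_i\sigma_iu_iv_i^T$. Least squares regression uses the same decomposition to fit a response vector $y$. It divides by every nonzero $\sigma_i$, so it is unstable when some of these are small. Principal component regression (PCR) keeps only the components above a threshold $\sigma$:
\begin{equation}\label{eq:pcr}
\hat\beta=\sum_{i:\,\sigma_i\ge\sigma}\sigma_i^{-1}\langle u_i,y\rangle\, v_i .
\end{equation}
Like least squares and ridge regression, PCR is a \emph{linear estimator}: its output is $My$ for a matrix $M$ determined by $X$.

A quantum computer that can prepare a state proportional to $y$ can often sample an index $i$ with probability proportional to $(My)_i^2$ in time polylogarithmic in $n$ and $d$ \cite{HHL,GSLW}. A quantum-inspired algorithm performs the same task classically, using the ability to read entries of its input and to sample them by squared magnitude \cite{Tang}. Chen et al.\ \cite{Chen} gave such an algorithm for PCR, with a cost polynomial in the number of components and in $\|X\|_F$, among other parameters. They closed by pointing to two wider issues: what these methods say about the complexity of quantum machine learning, and the concern of \cite{Arrazola} that real data is often sparse and of high rank.

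Both issues lead to one question. Low rank is sufficient for dequantization, but what is \emph{necessary and sufficient}? We answer this for every linear estimator, in the setting where the data matrix may be preprocessed and the response is given by sample and query access.

\subsection{Related Work}

Tang's dequantization \cite{Tang} of quantum recommendation systems \cite{KP} has grown into a general theory for matrices of small Frobenius norm \cite{Chia,BT}. Mande and Shao \cite{MS} proved lower bounds quadratic in that norm. Chakrabarti et al.\ \cite{CHKO} recently showed that a nearly quartic cost is necessary when the matrix is unknown. For sparse matrices, Gharibian and Le Gall \cite{GL} dequantized estimation with polynomials of constant degree, and Gr{\o}nlund and Larsen \cite{GrL} proved an exponential separation for specially constructed linear systems. These results give sufficient conditions or hard families. They do not decide the status of a given matrix.

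The closest earlier work is by Stahlke \cite{Stahlke}, building on Van den Nest \cite{VdN}. He measured the interference that an operator can produce by the spectral norm of its entrywise absolute value. He then showed that matrix elements can be estimated at a cost quadratic in this norm. The data structure of Section~\ref{sec:ds} and our upper bound for prediction are essentially his. His method gives additive estimates and, as he notes, does not produce samples. We show that a small norm also permits sampling. We also prove the converse: \emph{any} efficient classical algorithm forces the matrix to be close to one of small norm.

Lower bounds for particular matrices are well known. For the Hadamard matrix, prediction is Forrelation \cite{AA} and sampling is Fourier sampling, for which Aaronson and Chen \cite{AC} proved a linear bound. Random orthogonal matrices are treated in \cite{Tal,SSW}. We borrow several ideas from this literature: Gaussian hard inputs \cite{AA}, the use of the randomness that remains after few queries \cite{AC}, and Gaussian interpolation combined with Fourier growth \cite{BS,CHLT}. Inputs with fixed magnitudes and a trigonometric test function also appear in \cite{CHKO}. Our sampler carries a noisy estimate along with the index, in the spirit of pseudo-marginal Monte Carlo \cite{AR}. Our use of Chebyshev polynomials and Fej\'er kernels on regular graphs follows Brooks and Lindenstrauss \cite{BL}.

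\subsection{Our Methods and Results}

Write $|B|$ for the entrywise absolute value of $B$, and define
\[
\absn{B}=\big\||B|\big\|,\qquad \rho_\epsilon(M)=\min\{\absn{B}:\|M-B\|\le\epsilon\}.
\]
The number $\rho_\epsilon(M)$ is the value of a semidefinite program. It is at most $\|M\|_F$, and at most the largest absolute row or column sum of $M$, so it is small for both low-rank and sparse matrices of norm at most one.

We study three tasks: querying entries of an $\ell_2$ approximation of $My$, sampling from $My$, and predicting $x^TMy$ at a new point $x$. The least numbers of accesses to $x$ and $y$ that achieve error $\epsilon$ are written $\Qry_\epsilon(M)$, $\Smp_\epsilon(M)$ and $\Prd_\epsilon(M)$; see Definition~\ref{def:tasks}. The argument has four steps.
\begin{enumerate}
\item If $\rho_\epsilon(M)$ is small, all entries of a vector close to $My$ have unbiased estimators with small total variance.
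\item A rejection procedure, which repeatedly doubles the number of estimates being averaged, turns these estimators into samples.
\item If $\rho_\epsilon(M)$ is large, duality gives a random input $y$ and Gaussian variables $g_i$ that correlate with $(My)_i$, but are nearly independent of any few entries of $y$.
\item For a true sample $I$, the law of $g_I$ is far from every mixture of Gaussians of variance one. For an algorithm that makes few queries, it is close to such a mixture.
\end{enumerate}
This gives our main theorem.

\begin{restatable}{thm}{One}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $M\in\R^{d\times n}$ with $\|M\|\le1$ and let $0<\epsilon\le1/2$. Put $\Lambda=\log(1/\epsilon)$ and $\bar\rho=1+\rho_{\epsilon/9}(M)$. Then
\begin{alignat*}{2}
c\,\rho_{6\epsilon}(M)^2 &\le \Qry_\epsilon(M) &&\le C\bar\rho^{\,2}\epsilon^{-2},\\
\epsilon^2\rho_{C\epsilon^{1/4}\Lambda^{1/2}}(M)^2-1 &\le \Smp_\epsilon(M) &&\le C\bar\rho^{\,2}\epsilon^{-1}\log(\bar\rho/\epsilon),\\
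c\,\rho_{C\epsilon\Lambda}(M)\big/\sqrt{\log(n+d)} &\le \Prd_\epsilon(M) &&\le C\bar\rho^{\,2}\epsilon^{-2}.
\end{alignat*}
After polynomial-time preprocessing of $M$, the upper bounds also hold for running time, up to a factor $O(\log(n+d))$.
\end{restatable}

\begin{corollary}\label{cor:iff}
For any family of matrices with $\|M\|\le1$, the following are equivalent, each being required for all $\epsilon\in(0,1/2]$.
\begin{enumerate}
\item $\rho_\epsilon(M)\le\poly(\log(n+d),1/\epsilon)$.
\item A given one of the three tasks can be solved with $\poly(\log(n+d),1/\epsilon)$ accesses.
\item All three tasks can be solved in time $\poly(\log(n+d),1/\epsilon)$ after polynomial-time preprocessing of $M$.
\end{enumerate}
\end{corollary}

So a single classical method succeeds whenever any classical method does. The lower bounds give the algorithm full knowledge of $M$. They therefore hold in the model of \cite{Chen,Chia}, and against every other data structure for $X$.

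Theorem~\ref{thm:main} lets us treat PCR without a rank assumption. As in \cite{Chen}, the cutoff in \eqref{eq:pcr} may be blurred inside a window $\sigma(1\pm\gamma)$. A choice of blurring is called a \emph{$(\sigma,\gamma)$-filter} $f$, and $M_f$ denotes the resulting normalized PCR matrix (Definition~\ref{def:filter}).

\begin{restatable}{thm}{Two}\label{thm:easy}
Let $X\in\R^{n\times d}$ with $\|X\|\le1$, and let $\kappa\ge\max(1,\absn{X})$ be given. After preprocessing $X$ in time $O((\nnz(X)+n+d)\log(n+d))$, the following holds. For all $\sigma\in(0,1]$ and $\gamma,\epsilon\in(0,1/2]$ there is a $(\sigma,\gamma)$-filter $f$ such that all three tasks for $M_f$ can be solved in time
\[
(1/\epsilon)^{O(\log(2\kappa)/(\sigma\gamma))}\log(n+d).
\]
\end{restatable}

For entrywise nonnegative data, such as counts or ratings, one can take $\kappa=1$ whatever the rank and density. After centering such data one can take $\kappa=2$. The next theorem shows that a finer resolution changes the picture, even for typical sparse nonnegative data.

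\begin{restatable}{thm}{Three}\label{thm:hard}
Fix $s\ge3$ and $0<\sigma<2\sqrt{s-1}/s$. Let $X=A/s$, where $A$ is the adjacency matrix of a uniformly random simple $s$-regular graph on $n$ vertices. There is a constant $c_0>0$ such that, with probability $1-o(1)$, the following hold for every $\gamma\le c_0/\log n$ and every $(\sigma,\gamma)$-filter $f$.
\begin{enumerate}
\item[(a)] Sampling from $M_fy$ with average error $\log^{-5}n$, for uniformly random $y\in\{\pm n^{-1/2}\}^n$, needs $\Omega(n/\log^{13}n)$ classical accesses.
\item[(b)] For each fixed $\delta>0$ there is a constant $\epsilon>0$ such that $\Qry_\epsilon(M_f)$ and $\Smp_\epsilon(M_f)$ are at least $n^{1-\delta}$, and $\Prd_\epsilon(M_f)\ge n^{1/2-\delta}$.
\end{enumerate}
For $\gamma=c_0/\log n$ and a suitable filter, a quantum algorithm with coherent access to the data solves sampling and prediction in time $\poly(\log n,1/\epsilon)$.
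\end{restatable}

Part (a) is an exponential quantum speedup for regression in which neither the matrix nor the response contains planted structure.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. The matrix inner product is $\langle W,M\rangle=\sum_{i,j}W_{ij}M_{ij}$. The entrywise product of vectors is $a\circ b$, and $\one$ is the all-ones vector. Arithmetic on real numbers has unit cost.

For $y\ne0$ let $\mathcal D_y(j)=y_j^2/\|y\|^2$. \emph{Sample and query access} $SQ(y)$ allows three operations: reading an entry $y_j$, drawing $j\sim\mathcal D_y$, and reading $\|y\|$. Each counts as one \emph{access}. Binary trees of partial sums implement them in logarithmic time \cite{KP,Tang}.

For a vector $\beta$ and a random index $I$, put
\[
\err(\beta,I)=\tfrac12\sum_i\big|\beta_i^2-\|\beta\|^2\Pr[I=i]\big| .
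\]
This is $\|\beta\|^2$ times the total variation distance between the law of $I$ and $\mathcal D_\beta$. The weight reflects the usual cost, for quantum algorithms too, of sampling from a short output vector. It only strengthens our lower bounds. By Cauchy--Schwarz,
\begin{equation}\label{eq:err}
|\err(\beta,I)-\err(\beta',I)|\le\sum_i|\beta_i^2-\beta_i'^2|\le\|\beta-\beta'\|\,\|\beta+\beta'\| .
\end{equation}

\begin{definition}\label{def:tasks}
Let $M\in\R^{d\times n}$ be known, with $\|M\|\le1$. The inputs are arbitrary unit vectors $y\in\R^n$ and $x\in\R^d$, given by $SQ(y)$ and $SQ(x)$.
\begin{enumerate}
\item \emph{Query.} Given $i$, output a random number $\tilde\beta_i$, such that $\sum_i\E(\tilde\beta_i-(My)_i)^2\le\epsilon^2$.
\item \emph{Sampling.} Output an index $I$ with $\err(My,I)\le\epsilon$.
\item \emph{Prediction.} Output a number $Z$ with $\E|Z-x^TMy|\le\epsilon$.
\end{enumerate}
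We write $\Qry_\epsilon(M)$, $\Smp_\epsilon(M)$ and $\Prd_\epsilon(M)$ for the least worst-case number of accesses per output, over all adaptive randomized algorithms with unlimited computation.
\end{definition}

\begin{definition}\label{def:filter}
Let $\sigma\in(0,1]$ and $\gamma\in(0,1/2]$. A \emph{$(\sigma,\gamma)$-filter} is an odd function $f$ with $f(t)=0$ for $0\le t\le\sigma(1-\gamma)$, with $f(t)=1/t$ for $t\ge\sigma(1+\gamma)$, and with $0\le f(t)\le1/t$ in between. We set $M_f=\frac\sigma4\sum_if(\sigma_i)v_iu_i^T$.
\end{definition}

We always have $\|M_f\|\le1/2$. If no singular value lies in the window, then $M_fy=\frac\sigma4\hat\beta$ for every filter.

\begin{lemma}\label{lem:poly}
For $\sigma\in(0,1]$ and $\gamma,\epsilon\in(0,1/2]$ there are a $(\sigma,\gamma)$-filter $f$ and an odd real polynomial $p$ of degree $O(\log(1/\epsilon)/(\sigma\gamma))$ with $|p|\le1$ and $|p-\frac\sigma4f|\le\epsilon$ on $[-1,1]$.
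\end{lemma}

\begin{proof}
The approximations of negative powers and of the rectangle function in \cite{GSLW} give two efficiently computable polynomials of this degree, both bounded by one on $[-1,1]$. The first, $p_1$, is odd and within $\epsilon/4$ of $\sigma/(4t)$ on $[\sigma/2,1]$. The second, $p_2$, is even, within $\epsilon/4$ of $1$ on $[0,\sigma(1-\gamma)]$, and within $\epsilon/4$ of $0$ on $[\sigma(1+\gamma),1]$. Take $p=p_1(1-p_2^2)$, and let $f(t)=(1-p_2(t)^2)/t$ for $t\le1$ in the window.
\end{proof}

\section{Linear Algebra via Sampling}

\subsection{Data Structure}\label{sec:ds}

The following is a form of Stahlke's path sampling \cite{Stahlke}.

\begin{definition}
A \emph{two-way sampler of weight $\rho$} for $B\in\R^{d\times n}$ is a finite set of edges. Each edge $e$ has a row $i(e)$, a column $j(e)$, a sign $\omega_e$, and numbers $P_e,Q_e>0$. For all $i$ and $j$ we require
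\[
B_{ij}=\rho\sum_{e:\,i(e)=i,\ j(e)=j}\omega_e\sqrt{P_eQ_e},\qquad
\sum_{e:\,i(e)=i}P_e\le1,\qquad \sum_{e:\,j(e)=j}Q_e\le1 .
\]
A \emph{row draw} at $i$ returns each edge in row $i$ with probability $P_e$. A \emph{column draw} at $j$ returns each edge in column $j$ with probability $Q_e$. With the remaining probability the draw fails.
\end{definition}

The weight can always be increased by scaling down the $P_e$.

\begin{lemma}\label{lem:ds}
\textup{(a)} Given $B$ and a positive $\kappa\ge\absn B$, a two-way sampler of weight $2\kappa$ can be built in time $O((\nnz(B)+n+d)\log(n+d))$. Each draw takes time $O(\log(n+d))$.

\textup{(b)} Samplers of weights $\rho_k$ for matrices $B_k$ give samplers for $B_1^T$, for $B_1B_2$ and for $\sum_kc_kB_k$, of weights $\rho_1$, $\rho_1\rho_2$ and $\sum_k|c_k|\rho_k$. A draw from these uses at most one, two and one of the original draws, respectively.
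\end{lemma}

\begin{proof}
(a) Let $H=\frac1{2\kappa}\left(\begin{smallmatrix}0&|B|\\|B|^T&0\end{smallmatrix}\right)$, so that $\|H\|\le1/2$. Let $K=\lceil\log_2(n+d)\rceil$ and $z=\sum_{0\le k<K}H^k\one$, a positive vector. Since $\|H^K\one\|\le1$, we have $Hz=z-\one+H^K\one\le z$ entrywise. Write $z=(u,v)$ with $u\in\R^d$ and $v\in\R^n$. Use one edge for each nonzero entry, with
\[
\omega_{ij}=\sgn B_{ij},\qquad P_{ij}=\frac{|B_{ij}|v_j}{2\kappa u_i},\qquad Q_{ij}=\frac{|B_{ij}|u_i}{2\kappa v_j}.
\]
The two sum conditions say exactly that $Hz\le z$. Store each row of $P$ and each column of $Q$ in a binary tree.

(b) For the transpose, exchange rows with columns and $P$ with $Q$. For the product, use the pairs $(e,e')$ with $j(e)=i(e')$, and multiply their signs, their $P$ values and their $Q$ values. For the sum, take the disjoint union of the edge sets. In part $k$, multiply the signs by $\sgn c_k$, and multiply both $P$ and $Q$ by $|c_k|\rho_k/\sum_l|c_l|\rho_l$.
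\end{proof}

\subsection{Technical Lemmas}

This subsection develops the tools for the lower bounds. Throughout, $\|M\|\le1$ and $0<\epsilon\le1/2$, and all implied constants are absolute.

\begin{definition}
Let $\Delta,\tau>0$. A \emph{$(\Delta,\tau)$-certificate} for $M$ consists of nonnegative unit vectors $a\in\R^d$ and $b\in\R^n$, and a centered jointly Gaussian vector $(g,h)\in\R^d\times\R^n$ whose coordinates have variance one. With $\Gamma_{ij}=\E[g_ih_j]$, we require
\[
\Cov(h)\succeq\tfrac12\,\mathrm{Id},\qquad \max_{i,j}|\Gamma_{ij}|\le\tau,\qquad \sum_{i,j}a_ib_jM_{ij}\Gamma_{ij}\ge\Delta .
\]
\end{definition}

\begin{lemma}\label{lem:dual}
Let $\eta>0$ and suppose $\rho=\rho_\eta(M)>0$. Then $M$ has an $(\eta/4+\rho\tau/2,\ \tau)$-certificate for some $0<\tau\le1/(2\rho)$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of matrices $W$ with $|W_{ij}|\le a_ib_j$ for some nonnegative unit vectors $a,b$. It is compact and symmetric. It is also convex, because
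\[
\lambda a_ib_j+(1-\lambda)a_i'b_j'\le\big(\lambda a_i^2+(1-\lambda)a_i'^2\big)^{1/2}\big(\lambda b_j^2+(1-\lambda)b_j'^2\big)^{1/2}.
\]
Moreover $\max_{W\in\mathcal K}\langle W,B\rangle=\max_{a,b}a^T|B|b=\absn B$. Hence $\mathcal K$ is the unit ball of the norm dual to $\absn\cdot$, which we denote by $\|\cdot\|_\circ$.

The matrix $M$ is not interior to the convex set $\{E+B:\|E\|\le\eta,\ \absn B\le\rho\}$. Otherwise $(1+\delta)M$ would lie in this set for some $\delta>0$, giving $\rho_\eta(M)\le\rho/(1+\delta)$. A supporting hyperplane therefore gives $W$ with $\|W\|_*=1$ and
\[
1\ge\langle W,M\rangle\ge\eta+\rho\|W\|_\circ .
\]
Put $\tau=\|W\|_\circ/2$, so that $0<\tau\le1/(2\rho)$. Choose nonnegative unit vectors $a',b'$ with $|W_{ij}|\le2\tau a_i'b_j'$. The singular value decomposition gives vectors $u_i,v_j$ with $W_{ij}=\langle u_i,v_j\rangle$ and $\sum_i\|u_i\|^2=\sum_j\|v_j\|^2=1$. Define nonnegative unit vectors $a,b$ by
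\[
a_i^2=\tfrac12(\|u_i\|^2+a_i'^2),\qquad b_j^2=\tfrac12(\|v_j\|^2+b_j'^2).
\]

For a standard Gaussian vector $\zeta$, the variables $\langle u_i,\zeta\rangle/(2a_i)$ and $\langle v_j,\zeta\rangle/(2b_j)$ have variance at most $1/2$, where $0/0$ means $0$. Add independent Gaussian noise to each, to bring its variance to one, and call the results $g_i$ and $h_j$. The noise ensures $\Cov(h)\succeq\frac12\mathrm{Id}$. We have $\Gamma_{ij}=W_{ij}/(4a_ib_j)$ and $a_i'b_j'\le2a_ib_j$, so $|\Gamma_{ij}|\le\tau$. Finally,
\[
\sum_{i,j}a_ib_jM_{ij}\Gamma_{ij}=\tfrac14\langle W,M\rangle\ge\eta/4+\rho\tau/2 .\qedhere
\]
\end{proof}

Our hard inputs satisfy $|x_i|=a_i$ and $|y_j|=b_j$. Sampling and norm operations then reveal nothing, and each access reads at most one sign. For the query and sampling tasks, we let the algorithm see all of $h_j$ when it reads $y_j$.

\begin{lemma}\label{lem:cond}
Fix a $(\Delta,\tau)$-certificate. Suppose an algorithm adaptively reads at most $q$ coordinates of $h$, using random coins independent of $(g,h)$. Let $\mathcal T$ be its transcript, including the coins it used. Conditioned on $\mathcal T$, the vector $(g,h)$ is Gaussian, and for all $i,j$,
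\[
1-2q\tau^2\le\Var(g_i\mid\mathcal T)\le1,\qquad |\Cov(g_i,h_j\mid\mathcal T)|\le\tau(1+\sqrt{2q}).
\]
\end{lemma}

\begin{proof}
Fix the coins. The event that the set of coordinates read equals $J$ is determined by $h_J$. So the conditional law is the usual Gaussian law given $h_J$. The orthogonal projection of $g_i$ onto the span of $h_J$ has variance $\Gamma_{iJ}\Cov(h_J)^{-1}\Gamma_{iJ}^T\le2q\tau^2$, which proves the first claim. The conditional covariance is $\Gamma_{ij}$ minus the covariance of this projection with $h_j$. Cauchy--Schwarz gives the second claim.
\end{proof}

\begin{lemma}\label{lem:qry}
If $M$ has a $(\Delta,\tau)$-certificate and $q=\Qry_\epsilon(M)$, then $\sqrt{2/\pi}\,\Delta-\epsilon\le\frac32\tau\sqrt{2q}$.
\end{lemma}

\begin{proof}
Take $y_j=b_j\sgn h_j$. Since $\E[g_i\sgn h_j]=\sqrt{2/\pi}\,\Gamma_{ij}$, we have $\sum_ia_i\E[g_i(My)_i]\ge\sqrt{2/\pi}\,\Delta$. By Cauchy--Schwarz, replacing $(My)_i$ by $\tilde\beta_i$ changes this sum by at most $\epsilon$.

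Let $\hat g_i$ be the conditional mean of $g_i$ given the transcript of the run on index $i$. Lemma~\ref{lem:cond} gives $\E\hat g_i^2\le2q\tau^2$. Therefore
\[
\sum_ia_i\E[g_i\tilde\beta_i]=\sum_ia_i\E[\hat g_i\tilde\beta_i]\le\tau\sqrt{2q}\,\Big(\sum_i\E\tilde\beta_i^2\Big)^{1/2}\le(1+\epsilon)\tau\sqrt{2q}.\qedhere
\]
\end{proof}

The other two tasks need a rounding that is almost linear. Let $R=4\sqrt{\log(1/\epsilon)}>3$, and let $\phi(t)$ be $t/R$ clipped to $[-\frac12,\frac12]$. We apply $\phi$ to vectors entrywise. A standard Gaussian $G$ satisfies $\E(|G|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Taking $t=R/2$ gives
\begin{equation}\label{eq:clip}
\E\big(\phi(G)-G/R\big)^2\le\epsilon^2 .
\end{equation}
With $\xi_1,\dots,\xi_n$ uniform on $[-1,1]$ and independent of everything else, define
\begin{equation}\label{eq:input}
y_j=b_j\sgn(\phi(h_j)-\xi_j).
\end{equation}
Given $(g,h)$, the $y_j$ are independent with means $b_j\phi(h_j)$.

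\begin{lemma}\label{lem:smp}
There is a constant $C_0$ with the following property. Suppose $M$ has a $(\Delta,\tau)$-certificate with $\Delta\ge C_0\epsilon^{1/4}\sqrt{\log(1/\epsilon)}$. If an algorithm with $q$ accesses achieves $\E_y\err(My,I)\le\epsilon$ on the input \eqref{eq:input}, then $q+1>\epsilon^2/\tau^2$.
\end{lemma}

\begin{proof}
Suppose instead that $(q+1)\tau^2\le\epsilon^2$. Put $N=\|My\|^2\in[0,1]$. We compute $\E[N\cos(kg_I)]$ in two ways, for $k\in\{0,1,2\}$.

For $w\in\R^n$ define
\[
F_i(w)=(Mw)_i^2+\sum_jM_{ij}^2(b_j^2-w_j^2)=\sum_jM_{ij}^2b_j^2+\sum_{j\ne l}M_{ij}M_{il}w_jw_l .
\]
This is the mean of $(My)_i^2$ when the $y_j\in\{\pm b_j\}$ are independent with means $w_j$. Since $M$ and each of its columns have norm at most one,
\begin{equation}\label{eq:lip}
\sum_i|F_i(w)-F_i(w')|\le2\|w-w'\|\,\|w+w'\| .
\end{equation}

\emph{Using correctness.} Given $(g,h,\xi)$, the law of $I$ depends only on $y$. The error assumption, followed by \eqref{eq:clip} and \eqref{eq:lip}, gives
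\[
\E[N\cos(kg_I)]=\sum_i\E[(My)_i^2\cos(kg_i)]+O(\epsilon)=\sum_i\E[F_i(b\circ h/R)\cos(kg_i)]+O(\epsilon).
\]
Writing $h_j$ as $\Gamma_{ij}g_i$ plus a variable independent of $g_i$ shows that
\[
\E[h_jh_l\cos(kg_i)]=e^{-k^2/2}\big(\E[h_jh_l]-k^2\Gamma_{ij}\Gamma_{il}\big).
\]
Substitute this, and identify the constant term by taking $k=0$. The result is
\begin{equation}\label{eq:true}
e^{k^2/2}\,\E[N\cos(kg_I)]=\E N-\alpha k^2+O(\epsilon),
\end{equation}
where
\begin{equation}\label{eq:alpha}
R^2\alpha=\sum_i\Big(\sum_jM_{ij}b_j\Gamma_{ij}\Big)^2-\sum_{i,j}M_{ij}^2b_j^2\Gamma_{ij}^2\ \ge\ \Delta^2-\tau^2 .
\end{equation}
The last step uses Cauchy--Schwarz against the unit vector $a$.

\emph{Using the bound on accesses.} When the algorithm reads $y_j$, reveal both $h_j$ and $\xi_j$, and regard $\xi_j$ as a coin. Condition on the transcript $\mathcal T$, which fixes $I$. By Lemma~\ref{lem:cond}, we can write $g_I=\hat g+\zeta$, where $\hat g$ is fixed and $\zeta$ is a centered Gaussian of variance $v\in[1-2\epsilon^2,1]$. In particular $v\ge1/2$. The conditional covariance of $\zeta$ with each $h_j$ is at most $2\epsilon$ in absolute value. Hence $h=h'+\zeta z$, where $h'$ is independent of $\zeta$ and $z$ is a fixed vector with $|z_j|\le4\epsilon$.

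The unread $\xi_j$ are still independent and uniform. Averaging over them replaces $N$ by $\bar N(h)=\sum_iF_i(w)$, where $w_j=y_j$ if $j$ was read and $w_j=b_j\phi(h_j)$ otherwise. Always $\|w\|\le1$, and replacing $h$ by $h'$ moves $w$ by at most $4\epsilon|\zeta|/R$. So \eqref{eq:lip} gives $|\bar N(h)-\bar N(h')|=O(\epsilon|\zeta|)$. Since $h'$ is independent of $\zeta$,
\begin{align*}
\E[N\cos(kg_I)\mid\mathcal T]&=\E[\bar N(h')\mid\mathcal T]\;e^{-k^2v/2}\cos(k\hat g)+O(\epsilon)\\
&=\E[N\mid\mathcal T]\;e^{-k^2/2}\cos(k\hat g)+O(\epsilon).
\end{align*}

\emph{Comparing the two.} Average over $\mathcal T$ and compare with \eqref{eq:true}. For $k=1,2$ we obtain
\[
\E[N(1-\cos k\hat g)]=\alpha k^2+O(\epsilon).
\]
Now use the identity $(1-\cos t)^2=2(1-\cos t)-\frac12(1-\cos2t)$. The terms in $\alpha$ cancel, leaving $\E[N(1-\cos\hat g)^2]=O(\epsilon)$. By Cauchy--Schwarz,
\[
\alpha\le\E[N(1-\cos\hat g)]+O(\epsilon)=O(\sqrt\epsilon).
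\]
Together with \eqref{eq:alpha} and $\tau\le\epsilon$, this gives $\Delta^2=O(\sqrt\epsilon\log(1/\epsilon))$. That is a contradiction when $C_0$ is large.
\end{proof}

For prediction we use the level-two case of the Fourier growth bound for decision trees \cite{Tal,SSW}. It states that a function $F:\{\pm1\}^\ell\to\{0,1\}$ computed by a decision tree of depth $q$ satisfies
\begin{equation}\label{eq:fourier}
\sum_{|S|=2}|\hat F(S)|=O\big(q\sqrt{1+\log\ell}\big).
\end{equation}
By convexity, the same bound holds for the expected output of a randomized tree with outputs in $[-1,1]$.

\begin{lemma}\label{lem:prd}
If $M$ has a $(\Delta,\tau)$-certificate and $q=\Prd_\epsilon(M)$, then
\[
\Delta-64\,\epsilon\log(1/\epsilon)\le O\big(\tau q\sqrt{\log(n+d)}\big).
\]
\end{lemma}

\begin{proof}
Clip the output to $[-1,1]$, which does not increase the error. For sign vectors $u,v$, let $F(u,v)$ be the expected output on $x=a\circ u$ and $y=b\circ v$. Extend $F$ multilinearly. Then
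\begin{equation}\label{eq:close}
|F(u,v)-(a\circ u)^TM(b\circ v)|\le\epsilon\qquad\text{on }[-1,1]^{d+n}.
\end{equation}

Fix $z\in[-\frac12,\frac12]^{d+n}$. As in \cite{CHLT}, independently leave each variable $k$ free with probability $1/2$, and otherwise fix it to a random sign of mean $2z_k$. The average of these restrictions of $F$ is the function $t\mapsto F(z+t/2)$. Each restriction satisfies \eqref{eq:fourier}, so
\[
\sum_{i,j}|\partial_{u_i}\partial_{v_j}F(z)|=O\big(q\sqrt{\log(n+d)}\big).
\]

For $\lambda\in[0,1]$, let $\E_\lambda$ refer to the centered Gaussian law with the given covariances of $g$ and of $h$, and with cross-covariance $\lambda\Gamma$. Put $G(g,h)=F(\phi(g),\phi(h))$. The Gaussian interpolation formula gives
\[
\E_1G-\E_0G=\int_0^1\sum_{i,j}\Gamma_{ij}\,\E_\lambda[\partial_{g_i}\partial_{h_j}G]\,d\lambda\le O\big(\tau R^{-2}q\sqrt{\log(n+d)}\big).
\]
Strictly speaking, we apply the formula to smooth approximations of $\phi$ with the same range and Lipschitz constant, and pass to the limit in the inequality.

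The form $(a\circ\phi(g))^TM(b\circ\phi(h))$ has mean zero under $\E_0$, since $\phi$ is odd. By \eqref{eq:clip}, it has mean at least $\Delta/R^2-2\epsilon$ under $\E_1$. So \eqref{eq:close} gives $\E_1G-\E_0G\ge\Delta/R^2-4\epsilon$. Multiplying by $R^2=16\log(1/\epsilon)$ finishes the proof.
\end{proof}

\section{Main Algorithm}

Fix a two-way sampler of weight $\rho\ge1$ for $B$, and a unit vector $y$. Give each edge the value
\[
z_e=\omega_e\sqrt{Q_e/P_e}\;y_{j(e)} .
\]
Let $Z_i$ be the value of a row draw at $i$, or zero if the draw fails. Then
\begin{equation}\label{eq:moments}
\E Z_i=\frac{(By)_i}{\rho},\qquad \sum_i\E Z_i^2=\sum_eQ_e\,y_{j(e)}^2\le1 .
\end{equation}
Let $Z_{i,t}$ denote the average of $t$ independent copies of $Z_i$.

Ordinary rejection sampling would need both $(By)_i$ and the probability of proposing $i$. Either of these may depend on every entry of $y$. Algorithm~\ref{alg} computes neither.

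\begin{algorithm}[ht]
\caption{Sampling from $By$ by doubling}\label{alg}
\KwIn{a two-way sampler for $B$, $SQ(y)$, and a power of two $m$}
\KwOut{an index $i\in[d]$}
Start a trial: draw $j\sim\mathcal D_y$ and make a column draw $e$ at $j$; if it fails, start a new trial\;
$i\leftarrow i(e)$ and $z\leftarrow z_e$\;
\For{$t=1,2,4,\dots,m/2$}{
Draw a fresh copy $z'$ of $Z_{i,t}$\;
With probability $\dfrac{(z+z')^2}{2(z^2+z'^2)}$ set $z\leftarrow\dfrac{z+z'}2$; otherwise start a new trial\;
}
Output $i$\;
\end{algorithm}

\begin{lemma}\label{lem:alg}
Let $\|M\|\le1$ and $\|M-B\|\le\epsilon/8$, where $0<\epsilon\le1/2$. Suppose $B$ has a two-way sampler of weight $\rho\ge1$. Then query and prediction for $M$ can be solved with $O(\rho^2\epsilon^{-2})$ draws, and sampling with $O(\rho^2\epsilon^{-1}\log(\rho/\epsilon))$ draws. Each draw is accompanied by $O(1)$ accesses and arithmetic operations.
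\end{lemma}

\begin{proof}
For a query, return $\rho Z_{i,t}$ with $t=\lceil2\rho^2/\epsilon^2\rceil$. By \eqref{eq:moments}, the total mean squared error is at most $(\epsilon/8)^2+\rho^2/t\le\epsilon^2$. For prediction, draw $i\sim\mathcal D_x$ and form $\rho Z_i/x_i$. This has mean $x^TBy$ and second moment at most $\rho^2$, so the average of $\lceil4\rho^2/\epsilon^2\rceil$ copies suffices.

For sampling, run Algorithm~\ref{alg} with the least power of two $m\ge3\rho^2/\epsilon$. Say that a trial is at level $1$ after line 2, and at level $2t$ after surviving round $t$. We claim that
\begin{equation}\label{eq:inv}
\Pr[\text{the trial reaches level $t$ holding }(i,z)]=z^2\,\Pr[Z_{i,t}=z].
\end{equation}
At level $1$, edge $e$ is chosen with probability $y_{j(e)}^2Q_e=z_e^2P_e$, as required. Assume \eqref{eq:inv} at level $t$, and write $\pi(z)=\Pr[Z_{i,t}=z]$. A trial never holds the value zero. For $w\ne0$, the probability of holding $(i,w)$ at level $2t$ is
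\[
\sum_{z+z'=2w}z^2\,\pi(z)\pi(z')\,\frac{2w^2}{z^2+z'^2}
=w^2\sum_{z+z'=2w}\pi(z)\pi(z')=w^2\Pr[Z_{i,2t}=w].
\]
The first equality averages each term with the one in which $z$ and $z'$ are exchanged. This proves \eqref{eq:inv}.

Let $V=\sum_i\Var Z_i\le1$ and $N=\|By\|^2$. If $N=0$ then $\err(By,I)=0$ for any output, so assume $N>0$. By \eqref{eq:inv}, a trial reaches level $t$ with probability $N/\rho^2+V/t$, and it outputs $i$ with probability $(By)_i^2/\rho^2+\Var(Z_i)/m$. The output law is therefore a mixture of $\mathcal D_{By}$ and another distribution, whose weight is at most $\rho^2/(mN)\le\epsilon/(3N)$.

We next bound the cost. A trial is abandoned in round $t$ with probability $V/(2t)$, and it has then used $2t$ draws. So the expected number of draws that a trial wastes is at most $1+\log_2m$. Each trial succeeds with probability at least $N/\rho^2$, so the expected total waste is at most $\rho^2(1+\log_2m)/N$. The successful trial uses $m$ draws. Stop with an arbitrary output after
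\[
m+\big\lceil3\rho^2(1+\log_2m)/\epsilon\big\rceil
\]
draws. By Markov's inequality, this cuts the algorithm short with probability at most $\epsilon/(3N)$. Hence $\err(By,I)\le2\epsilon/3$. By \eqref{eq:err}, passing from $By$ to $My$ adds at most $(\epsilon/8)(2+\epsilon/8)\le\epsilon/3$.
\end{proof}

\One*

\begin{proof}
The spectral norm is monotone on entrywise nonnegative matrices. So $\rho_{\epsilon/9}(M)$ is the value of the semidefinite program
\[
\text{minimize }\|H\|\quad\text{subject to}\quad\|M-B\|\le\epsilon/9,\qquad -H_{ij}\le B_{ij}\le H_{ij}.
\]
An approximate solution, found in polynomial time, gives $B$ and $\kappa\ge1$ with $\|M-B\|\le\epsilon/8$ and $\absn B\le\kappa\le\bar\rho$. Lemmas~\ref{lem:ds}(a) and~\ref{lem:alg} then give the upper bounds and the running times.

For the lower bounds we apply Lemma~\ref{lem:dual} with three values of $\eta$. In each case we may assume $\rho=\rho_\eta(M)>0$, and we have $\Delta=\eta/4+\rho\tau/2$.
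\begin{itemize}
\item Take $\eta=6\epsilon$. Then $\sqrt{2/\pi}\,\eta/4\ge\epsilon$, and Lemma~\ref{lem:qry} gives $\Qry_\epsilon(M)\ge\rho^2/(9\pi)$.
\item Take $\eta=4C_0\epsilon^{1/4}\Lambda^{1/2}$. Lemma~\ref{lem:smp} gives $\Smp_\epsilon(M)+1>\epsilon^2/\tau^2\ge4\epsilon^2\rho^2$.
\item Take $\eta=256\,\epsilon\Lambda$. Lemma~\ref{lem:prd} gives $\rho=O\big(\Prd_\epsilon(M)\sqrt{\log(n+d)}\big)$.
\end{itemize}
Since $\rho_\eta(M)$ is nonincreasing in $\eta$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The upper bounds show that 1 implies 3, and clearly 3 implies 2. Assume 2. Given $\eta\le1/2$, apply the relevant lower bound with $\epsilon=c'\eta^5$ for a small constant $c'$. All three subscripts on the left in Theorem~\ref{thm:main} are then at most $\eta$, so $\rho_\eta(M)\le\poly(\log(n+d),1/\eta)$.
\end{proof}

\Two*

\begin{proof}
Build a sampler of weight $2\kappa$ for $X$ by Lemma~\ref{lem:ds}(a). Take $f$ and $p(t)=\sum_kp_kt^{2k+1}$ from Lemma~\ref{lem:poly} with accuracy $\epsilon/8$, and let $D$ be the degree of $p$. The matrix $B=\sum_kp_k(X^TX)^kX^T$ satisfies $\|M_f-B\|\le\epsilon/8$.

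Since $|p|\le1$ on $[-1,1]$, its Chebyshev coefficients have absolute value at most $2$. The monomial coefficients of the $\ell$th Chebyshev polynomial have absolute sum at most $3^\ell$, by the three-term recurrence. Thus $\sum_k|p_k|\le3^{D+1}$. Lemma~\ref{lem:ds}(b) gives a sampler for $B$ of weight at most $3(6\kappa)^D$, in which a draw takes time $O(D\log(n+d))$. Now apply Lemma~\ref{lem:alg} and substitute $D=O(\log(1/\epsilon)/(\sigma\gamma))$.
\end{proof}

\section{Random Sparse Data}

In this section implied constants may depend on $s$ and $\sigma$, and $ns$ is even. Put $r=s-1$ and $Y=A/(2\sqrt r)$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Y$, so that $\lambda_1=(r^{1/2}+r^{-1/2})/2$. The Kesten--McKay law $\mu$ is the spectral measure at a vertex of the corresponding operator on the infinite $s$-regular tree. It is the law of $\cos\theta$, where $\theta\in[0,\pi]$ has the smooth density
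\[
w(\theta)=\frac{2sr\sin^2\theta}{\pi(s^2-4r\cos^2\theta)} .
\]
We need one fact about random regular graphs.

\begin{lemma}[Eigenvalue rigidity, Huang and Yau \cite{HY}]\label{lem:rigid}
Define $\lambda_i^*\in[-1,1]$ by $\mu([\lambda_i^*,1])=i/n$. For fixed $s\ge3$ there is $c_1\in(0,1/2)$ such that, with probability $1-o(1)$, we have $|\lambda_i-\lambda_i^*|\le n^{-c_1}$ for all $2\le i\le n$.
\end{lemma}

\Three*

\begin{proof}
Assume the event of Lemma~\ref{lem:rigid}, and let $n$ be large. Since $\mu$ has a bounded density, the empirical distribution function of $\lambda_2,\dots,\lambda_n$ is within $O(n^{-c_1})$ of that of $\mu$. Integration by parts gives
\begin{equation}\label{eq:quad}
\frac1n\sum_{i\ge2}\psi(\lambda_i)=\int\psi\,d\mu+O(n^{-c_1/2})
\end{equation}
for every $\psi$ whose supremum and total variation on $[-1-n^{-c_1},1+n^{-c_1}]$ are polylogarithmic in $n$. The Chebyshev polynomials $T_\ell$ and $U_\ell$ of degree $O(\log n)$ have this property. Let $L_0=\lfloor\log_r(n/\log^3n)\rfloor$. Below, always $2\le\ell\le L_0$.

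\emph{Step 1: $T_\ell(Y)$ is close to a matrix with small entries.} The $(i,j)$ entry of $S_\ell=r^{\ell/2}U_\ell(Y)$ counts the non-backtracking walks from $i$ to $j$ whose length lies in $\{\ell,\ell-2,\dots\}$ \cite[Section 1.4]{DSV}. Each row of $S_\ell$ thus sums to $n_\ell=1+r+\dots+r^\ell\le2r^\ell$. On the infinite tree these counts are $0$ or $1$, so $r^\ell\int U_\ell^2\,d\mu=n_\ell$.

Let $\bar S_\ell$ be the entrywise minimum of $S_\ell$ and $1$. Every integer $k\ge1$ satisfies $(k-1)^2\le k^2-k$. The eigenvalue of $S_\ell$ on $\one$ is $n_\ell$, so \eqref{eq:quad} gives
\[
\|S_\ell-\bar S_\ell\|_F^2\le\operatorname{tr}S_\ell^2-n\,n_\ell=n_\ell^2+O(r^\ell n^{1-c_1/2}).
\]
Recall that $T_\ell=(U_\ell-U_{\ell-2})/2$, and define
\[
\bar T_\ell=\tfrac12\big(r^{-\ell/2}\bar S_\ell-r^{-(\ell-2)/2}\bar S_{\ell-2}\big).
\]
Its entries are $O(r^{-\ell/2})$, and its rows have norm at most $\sqrt2$. Using $\|\cdot\|_*\le\sqrt n\,\|\cdot\|_F$ and summing a geometric series,
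\begin{equation}\label{eq:flat}
\sum_{\ell=2}^{L_0}\|T_\ell(Y)-\bar T_\ell\|_*\le\sum_{\ell=2}^{L_0}O\big(\sqrt{nr^\ell}+n^{1-c_1/4}\big)=O(n/\log^{3/2}n).
\end{equation}

\emph{Step 2: the PCR matrix correlates with $T_\ell(Y)$.} Since $X$ is symmetric and $f$ is odd, $M=M_f$ equals $\frac\sigma4f(X)$. Define $\theta_0\in(0,\pi/2)$ by $\sigma=(2\sqrt r/s)\cos\theta_0$. For the sharp cutoff, the eigenvalue of $M$ corresponding to $\lambda$ is $\cos\theta_0/(4\lambda)$ if $|\lambda|\ge\cos\theta_0$, and zero otherwise.

The filter $f$ differs from the sharp cutoff on $O(\gamma n+n^{1-c_1})$ eigenvalues. All of them lie in $[-1,1]$, where $|T_\ell|\le1$. Also $T_\ell(\lambda_1)\le r^{\ell/2}\le\sqrt n$. For odd $\ell$, equation \eqref{eq:quad} and two integrations by parts therefore give
\begin{align}
\frac1n\langle T_\ell(Y),M\rangle
&=2\int_0^{\theta_0}\frac{\cos\theta_0}{4\cos\theta}\,w(\theta)\cos(\ell\theta)\,d\theta+O(\gamma+n^{-c_1/2})\notag\\
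&=\frac{w(\theta_0)\sin(\ell\theta_0)}{2\ell}+O(\gamma+\ell^{-2}).\label{eq:corr}
\end{align}
For even $\ell$ the main term vanishes by symmetry, and the error term is the same.

Call an odd $\ell$ \emph{good} if $|\sin\ell\theta_0|\ge\frac12\sin2\theta_0$. We have $0<\sin2\theta_0\le|\sin\ell\theta_0|+|\sin(\ell+2)\theta_0|$. So of any two consecutive odd numbers, at least one is good.

\emph{Step 3: part (a).} Choose a good $\ell\in[L_0-3,L_0]$. If $c_0$ is small enough, \eqref{eq:flat} and \eqref{eq:corr} give $|\langle\bar T_\ell,M\rangle|=\Omega(n/\log n)$. Take $a=b=\one/\sqrt n$, and let $h$ be a standard Gaussian vector. Let $g$ be $\pm\frac12\bar T_\ell h$, with the sign of $\langle\bar T_\ell,M\rangle$, plus independent noise that makes each variance one. This is a $(\Delta,\tau)$-certificate with
\[
\Delta=\Omega(1/\log n),\qquad\tau^2=O(\log^3n/n).
\]
The $h_j$ are independent and symmetric, so the input \eqref{eq:input} is uniform on $\{\pm n^{-1/2}\}^n$. For $\epsilon=\log^{-5}n$ we have $\epsilon^{1/4}\sqrt{\log(1/\epsilon)}=o(\Delta)$. Lemma~\ref{lem:smp} gives $q+1>\epsilon^2/\tau^2=\Omega(n/\log^{13}n)$.

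\emph{Step 4: part (b).} We may assume $\delta<1/2$. Put $K=\lfloor\delta L_0/4\rfloor$ and $L=L_0-K$, and define
\[
\psi=\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)\sin\big((L+k)\theta_0\big)\,T_{L+k}.
\]
Let $\Phi(t)=\sum_{|k|<K}(1-|k|/K)\cos kt$ be the Fej\'er kernel, and put $G(t)=\Phi(t)\sin Lt$. Then
\[
\psi(\cos\theta)=\tfrac12\big(G(\theta_0-\theta)+G(\theta_0+\theta)\big).
\]
The kernel $\Phi$ is nonnegative with integral $2\pi$ over a period, so $\int|\psi|\,d\mu=O(1)$. By \eqref{eq:quad} and $|\psi(\lambda_1)|=O(\sqrt n\log n)$, we get $\|\psi(Y)\|_*=O(n)$.

Now sum \eqref{eq:corr} with the coefficients of $\psi$. Every main term is nonnegative, and each good $L+k$ with $|k|\le K/2$ contributes $\Omega(1/L)$. Hence
\[
\tfrac1n\langle\psi(Y),M\rangle\ge\Omega(K/L)-O\big(K(\gamma+L^{-2})\big)=\Omega(\delta),
\]
provided $c_0$ is small enough, independently of $\delta$.

Let $W$ be obtained from $\psi(Y)$ by replacing each $T_\ell(Y)$ with $\bar T_\ell$. By \eqref{eq:flat}, we still have $\|W\|_*=O(n)$ and $\langle W,M\rangle=\Omega(\delta n)$. The entries of $W$ are $O(r^{-(L-K)/2})$, which is at most $n^{-1/2+\delta/4+o(1)}$. Let $\eta$ be a small enough constant multiple of $\delta$. Every $B$ with $\|M-B\|\le\eta$ then satisfies
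\[
\Omega(\delta n)\le\langle W,B\rangle\le\max_{i,j}|W_{ij}|\cdot\one^T|B|\one\le n^{1/2+\delta/4+o(1)}\absn B .
\]
So $\rho_\eta(M)\ge n^{1/2-\delta/4-o(1)}$. Theorem~\ref{thm:main} gives (b) for a small enough constant $\epsilon$.

\emph{Step 5: the quantum algorithm.} Coherent access to the adjacency lists gives a block-encoding of $X=A/s$, and the binary trees allow the states $|x\rangle$ and $|y\rangle$ to be prepared, all in polylogarithmic time \cite{GSLW,KP}. For an odd real polynomial $p$ bounded by one on $[-1,1]$, quantum singular value transformation \cite{GSLW} block-encodes $p(X)$ with $O(\deg p)$ uses of the encoding of $X$. Take $p$ and $f$ from Lemma~\ref{lem:poly} with accuracy $\epsilon/8$. The degree is $O(\log n\log(1/\epsilon))$.

Put $\beta=p(X)y$. Applying the circuit to $|y\rangle$ and measuring returns $i$ with probability $\beta_i^2$, and otherwise signals failure. With up to $t=\lceil2/\epsilon\rceil$ attempts,
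\[
\err(\beta,I)\le\|\beta\|^2(1-\|\beta\|^2)^t\le\epsilon/2 .
\]
By \eqref{eq:err}, $\err(M_fy,I)\le\epsilon$. For prediction, $O(\epsilon^{-2})$ Hadamard tests estimate $x^T\beta$ with mean absolute error $\epsilon/2$, and $x^T\beta$ is within $\epsilon/8$ of $x^TM_fy$.
\end{proof}

Centering the columns of $X$ only removes the top eigenvalue. Its contribution to \eqref{eq:corr} was treated as an error term, so the lower bounds also hold for centered data.

\section{Conclusion}

A linear estimator has a quantum-inspired classical algorithm exactly when it is close to a matrix whose entrywise absolute value has small spectral norm. Low rank and sparsity of the estimator are two ways of meeting this condition. For PCR, the criterion gives fast algorithms on nonnegative data of any rank at constant resolution. It also gives an exponential quantum speedup on almost every regular graph at resolution of order $1/\log n$.

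Three limitations remain. The error parameters on the two sides of the sampling bound are polynomially related but not equal. The bounds for prediction leave a quadratic gap. Finally, the algorithms assume that the data matrix has been preprocessed. If only $SQ(X)$ is available, our condition is still necessary, but learning enough about $X$ has an additional cost, as the bounds of \cite{CHKO} show. Describing that cost for general families of data matrices is an open problem.

\end{document}
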